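# The Optimal Dai–Liao Parameter under Backtracking: Iteration Bounds Logarithmic in the Condition Number for Smooth Uniformly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the Dai–Liao (DL) conjugate gradient method converges when its parameters are chosen optimally. The objective is a uniformly convex function of $n$ variables with Lipschitz gradient and Hessian. The parameters obey the usual descent safeguard. Steps come from Armijo backtracking with constant $\sigma$, reduction factor $\rho$, and a tie-breaking convention. We prove that suitable parameters reach relative accuracy $\varepsilon$ in $O(n^2\Lambda+n\log(1/\varepsilon))$ iterations, where $\Lambda$ is logarithmic in the condition number and in the scaled Lipschitz constant of the Hessian. If $2\rho(1-\sigma)<1$, then $O(n\Lambda)$ iterations suffice for every accuracy. If $2\rho(1-\sigma)>1$, no general bound independent of $\varepsilon$ exists. The proof rests on a termination theorem: with exact line search and suitable real update parameters, the conjugate gradient recurrence minimizes every continuously differentiable, strictly convex, coercive function in at most $n$ steps. These are existence results. We also show that, when the dimension may grow, no rule using polylogarithmically many evaluations in $1/\varepsilon$ is always within a constant factor of the optimal iteration count.

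## 1. Introduction and Overview of Related Results

We consider the unconstrained problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is smooth and uniformly convex, with gradient $g$ and minimizer $x^*$. Put $\Delta(x)=f(x)-f(x^*)$. Conjugate gradient (CG) methods have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{2}$$

with $g_k=g(x_k)$. Writing $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, Dai and Liao [2] proposed

$$\beta_k=\frac{g_k^Ty_{k-1}-t_k\,g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}. \tag{3}$$

The standard safeguard

$$t_k\ge\theta\,\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}},\qquad \theta>\frac14, \tag{4}$$

gives sufficient descent whenever $s_{k-1}^Ty_{k-1}>0$ (see [3] and [1, Lemma 2]):

$$g_k^Td_k\le-c_\theta\|g_k\|^2,\qquad c_\theta=1-\frac1{4\theta}. \tag{5}$$

Step lengths are determined as follows.

> **Algorithm 1: Backtracking line search.**
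> Require: $x_k$, $d_k$, $\rho\in(0,1)$, $\sigma\in(0,1/2)$.
> 1. Set $\alpha:=1$.
> 2. While $f(x_k+\alpha d_k)>f(x_k)+\sigma\alpha g_k^Td_k$, set $\alpha:=\rho\alpha$.
> 3. If $g(x_k+\alpha d_k)$ is nonzero and orthogonal to $d_k$, set $\alpha:=\rho\alpha$.
> 4. Return $\alpha_k=\alpha$.

Step 3 is a tie-breaking convention, and it is our only change to the line search of [1]. It acts only when $t_{k+1}$ would drop out of (3). By convexity, it preserves the Armijo condition.

Andrei [6] posed the problem of finding the optimal DL parameter, and the recent paper [7] still describes it as open. Table 1 lists several proposals.

**Table 1:** Some choices of $t_k$, with $s=s_{k-1}$, $y=y_{k-1}$, and a scalar $\tau_k$ specific to each method.

| Parameter $t_k$ | Method |
|---|---|
| $2\lVert y\rVert^2/s^Ty$ | CG-DESCENT [3] |
| $\tau_k+\lVert y\rVert^2/s^Ty-s^Ty/\lVert s\rVert^2$ | Dai–Kou [4] |
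| $s^Ty/\lVert s\rVert^2+\lVert y\rVert/\lVert s\rVert$ | Babaie-Kafaki–Ghanbari [5] |
| $\max\{\tau_k,\ \theta\lVert y\rVert^2/s^Ty\}$ | MSMDL and BB1DL [1] |

Ivanov et al. [1] obtain $\tau_k$ by *unification*: they equate the DL direction with a quasi-Newton direction. This gives $n$ equations in one unknown, so they keep only the component along $g_k$. Our starting point is that several consecutive parameters can match a prescribed direction in all components, up to a positive factor.

Call a sequence generated by (2)–(4) and Algorithm 1 an *admissible run*. A run that reaches $x^*$ stays there. For $x_0\ne x^*$ and $\varepsilon\in(0,1)$, the performance of the optimal parameters is

$$N^*(\varepsilon)=\min\{k:\ \Delta(x_k)\le\varepsilon\Delta(x_0)\text{ for some admissible run}\}. \tag{6}$$

To our knowledge, the published global iteration bounds for CG methods on nonquadratic uniformly convex functions grow polynomially with the condition number $\kappa$. Das Gupta et al. [8] give examples on which the Fletcher–Reeves and Polak–Ribière–Polyak methods do no better than steepest descent. Kuruzov et al. [9] show that even exact minimization over the plane of $g_k$ and $s_{k-1}$ can require $\Omega(\kappa\log(1/\varepsilon))$ iterations. Karimi and Vavasis [10] obtain the order $\sqrt\kappa\log(1/\varepsilon)$ by inserting accelerated gradient steps. Finite termination is known for quadratics [11] and for special models, such as nonlinearly scaled quadratics [12] and conic functions [13].

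Put

$$q=2\rho(1-\sigma)-1.$$

The main contributions are as follows.

1. With exact line search and suitable real $\beta_k$, recurrence (2) terminates in at most $n$ steps on every $C^1$ strictly convex coercive function (Theorem 1).
2. For uniformly convex functions with Lipschitz gradient and Hessian, $N^*(\varepsilon)$ has a bound polynomial in $n$ and logarithmic in the other problem constants. If $q<0$, the bound is linear in $n$ and independent of $\varepsilon$ (Theorem 2).
3. The threshold $q=0$ cannot be raised, and neither factor in the bound for $q<0$ can be removed (Theorem 3).
4. On some instances whose dimension grows with $\kappa$ and $1/\varepsilon$, any rule that comes near $N^*(\varepsilon)$ needs $\Omega(\varepsilon^{-1/16})$ evaluations (Theorem 4).

Section 2 describes the choice of parameters, and Section 3 analyzes it. Section 4 gives lower bounds. Section 5 treats formulas for $t_k$, and Section 6 concludes. Throughout, $C$ and $c$ are positive constants depending only on $\sigma,\rho,\theta$, and logarithms are natural.

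## 2. Dai–Liao Parameters Obtained by Exact Unification

Let $w$ be a unit vector parallel to $s_{k-1}$, and put $\bar y=y_{k-1}/(w^Ts_{k-1})$. Then (2)–(4) become

$$d_k=-g_k+b(t_k)w,\qquad b(t)=\frac{g_k^T\bar y-t\,g_k^Tw}{w^T\bar y},\qquad t_k\ge t_{\min}=\theta\frac{\|\bar y\|^2}{w^T\bar y}. \tag{7}$$

Formula (7) can be used in two ways. A very large $t_k$ keeps the iteration almost on its present line. Near the minimizer on that line, $b(t)$ covers a half-line, and the sign of $g_k^Tw$ decides which one. We use the first property to approach the line minimizer from a chosen side and the second to turn there.

**Exact runs.** Take a line with unit direction $u_1$, and let $m_1$ minimize $f$ on it. Given $m_j\ne x^*$ and $b_j\in\mathbb R$, put

$$v_j=-g(m_j)+b_ju_j,\qquad u_{j+1}=\frac{v_j}{\|v_j\|},\qquad m_{j+1}=\operatorname*{argmin}_{m_j+\mathbb Ru_{j+1}}f. \tag{8}$$

We call this an *exact run* from the given line. Since $g(m_j)\perp u_j$,

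$$\|v_j\|^2=\|g(m_j)\|^2+b_j^2,\qquad g(m_j)^Tv_j=-\|g(m_j)\|^2. \tag{9}$$

The exact runs from the line $x_0+\mathbb Rg_0$ are precisely the sequences (2) with exact line search and arbitrary real $\beta_k$.

**Slides.** On a line with minimizer $m$ and unit direction $u$, put $\varphi(\xi)=f(m+\xi u)-f(m)$. For $\xi\ne0$, let $A(\xi)$ be the unique positive root $a$ of

$$\varphi(\xi-a\operatorname{sgn}\xi)=\varphi(\xi)-\sigma a|\varphi'(\xi)|. \tag{10}$$

The Armijo condition holds strictly for lengths in $(0,A(\xi))$ and fails for lengths greater than $A(\xi)$. A *slide* is a move

$$\xi\longmapsto\xi-a\operatorname{sgn}\xi\ne0,\qquad \rho A(\xi)<a<A(\xi).$$

> **Algorithm 2: Choice of the DL parameters.**
> Require: an admissible run with at least one step; an exact run from the line of its last step with $m_K=x^*$; a tolerance $\eta\in(0,1)$.
> For $j=1,\dots,K$, stopping if $x^*$ is reached:
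> 1. Let $\tilde u_j$ be the unit direction of the last step and $\tilde m_j$ the minimizer on its line. Put $H_j=\nabla^2f(\tilde m_j)$ and $b_j^*=g(\tilde m_j)^TH_j\tilde u_j/(\tilde u_j^TH_j\tilde u_j)$.
> 2. Using large values of $t$, approximate slides until the last two iterates are within $2\eta$ of $\tilde m_j$ and $\|w-\tilde u_j\|\le\eta$. If $j<K$, finish with $g^Tw<0$ when $b_j\ge b_j^*$, and with $g^Tw>0$ otherwise.
> 3. If $j<K$, make one iteration with the value $t\ge t_{\min}$ that minimizes $|b(t)-b_j|$.

Section 3 shows that the required exact run exists and that step 2 needs few iterations.

## 3. Convergence Analysis

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and strictly convex, with bounded level sets.

Under this assumption, the minimizer on $x+\mathbb Ru$ is unique and depends continuously on $x$ and on the unit vector $u$.

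We first need a Borsuk–Ulam lemma. Its proof follows the homotopy proof of the classical theorem; see Bárány [14] and [15, Section 2.2]. On the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, define

$$\gamma_k(\psi)=(\psi_1,\dots,\psi_{k-1},\ \psi_k+\pi,\ -\psi_{k+1},\dots,-\psi_n).$$

Call a map $F$ *odd* if $F\circ\gamma_k=-F$ for $k=1,\dots,n$.

**Lemma 1.** *Every continuous odd map $F:\mathbb T^n\to\mathbb R^n$ has a zero.*

*Proof.* The $\gamma_k$ are commuting involutions. A product of distinct generators with smallest index $k$ shifts $\psi_k$ by $\pi$. Hence they generate a group $G$ of order $2^n$ that acts freely.

Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Put $U_0=e_0$ and $U_j=\cos\psi_j\,U_{j-1}+\sin\psi_j\,e_j$. The unit vector $U_n$ is odd. Its last $n$ coordinates form an odd map $F_0$, whose $k$th component is $\sin\psi_k\prod_{j>k}\cos\psi_j$. The zero set of $F_0$ is $\{0,\pi\}^n$, a single orbit of $G$. At these points the Jacobian is diagonal with entries $\pm1$.

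Suppose that $F$ has no zero. After uniform approximation and averaging over $G$ with signs, we may assume that $F$ is smooth. For $E\in\mathbb R^{n\times(n+1)}$, consider

$$h_E(\psi,\tau)=(1-\tau)F_0(\psi)+\tau F(\psi)+\tau(1-\tau)EU_n(\psi).$$

For $0<\tau<1$, the derivative with respect to $E$ is onto. By parametric transversality [16, Chapter 2], there is an $E$ for which $0$ is a regular value of $h_E$ on $\mathbb T^n\times(0,1)$.

The zeros at $\tau=0$ are nondegenerate, and there are none at $\tau=1$. Thus $h_E^{-1}(0)$ is a compact $G$-invariant one-dimensional manifold whose boundary is one orbit. Its quotient by $G$ is a compact one-dimensional manifold with exactly one boundary point, which is impossible. $\square$

**Theorem 1.** *Let Assumption 1 hold, and fix any initial line.*

*(i) Let $n\ge2$, and let $p$ be a continuous vector field on $\mathbb R^n\setminus\{x^*\}$ with $g^Tp<0$. Then there are an exact run and an index $j\le n-1$ such that either $m_j=x^*$ or $v_j$ is a positive multiple of $p(m_j)$.*

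*(ii) Some exact run has $m_K=x^*$ with $K\le n$. In particular, from every $x_0$, method (2) with exact line search and suitable real $\beta_k$ terminates in at most $n$ steps.*

Part (i) applies to the Newton direction of a $C^2$ uniformly convex function, and to $p(x)=-B(x)^{-1}g(x)$ for any continuous positive definite Hessian approximation $B(x)$.

*Proof.* (i) Assume that no exact run has $m_j=x^*$ with $j\le n-1$. For $\psi\in\mathbb T^n$ and $j=1,\dots,n-1$, define

$$u_{j+1}=\cos\psi_j\,u_j-\sin\psi_j\,\frac{g(m_j)}{\|g(m_j)\|},\qquad m_{j+1}=\operatorname*{argmin}_{m_j+\mathbb Ru_{j+1}}f. \tag{11}$$

If $\sin\psi_j=0$, the line and its minimizer do not change. Otherwise, the new line is the one in (8) with $b_j=\|g(m_j)\|\cot\psi_j$. Reversing $u_j$ in (8) only changes the sign of $b_j$. Therefore the $j$th line in (11) is among the first $j$ lines of an exact run.

It follows that $g(m_j)\ne0$ for $j\le n-1$. So (11) is well defined and continuous on the whole torus. All $u_j$ are unit vectors, because $g(m_j)\perp u_j$.

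The map $\gamma_k$ reverses $u_{k+1},\dots,u_n$ and preserves every $m_j$. Hence

$$F(\psi)=\cos\psi_n\,u_n-\sin\psi_n\,p(m_{n-1})$$

is odd. At a zero given by Lemma 1, $u_n$ is parallel to $p(m_{n-1})$. Since $p$ is not orthogonal to $g$, we have $\sin\psi_{n-1}\ne0$.

Delete the steps with $\sin\psi_j=0$. We obtain an exact run with $v_j$ parallel to $p(m_j)$ for some $j\le n-1$. Both vectors are descent directions, so the factor is positive.

(ii) The case $n=1$ is trivial. For $n\ge2$, apply (i) to $p(x)=x^*-x$. $\square$

We now return to the DL method with backtracking.

**Assumption 2.** The function $f$ is twice continuously differentiable, and for some $\mu>0$ and all $x,z$,

$$\mu I\preceq\nabla^2f(x)\preceq LI,\qquad \|\nabla^2f(x)-\nabla^2f(z)\|\le M\|x-z\|.$$

Define

$$\kappa=\frac L\mu,\qquad R=\sqrt{\frac{2\Delta(x_0)}\mu},\qquad \hat M=\frac{MR}\mu,\qquad \Lambda=\log\big(2\kappa(1+\hat M)\big). \tag{12}$$

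In Lemmas 2–4 we replace $f$ by $x\mapsto\Delta(x^*+Rx)/(\mu R^2)$. This preserves (2)–(4), with $t_k$ divided by $\mu$. It changes the initial trial step to a number $\bar\alpha>0$, on which no estimate will depend. We then have

$$x^*=0,\qquad f(0)=0,\qquad f(x_0)=\tfrac12,\qquad I\preceq\nabla^2f\preceq\kappa I,$$

and the Hessian is $\hat M$-Lipschitz. On the initial level set,

$$\|x\|\le\sqrt{2f(x)}\le\|g(x)\|\le\kappa\|x\|\le\kappa. \tag{13}$$

**Lemma 2.** *Consider any line, a point $\xi_0\ne0$ with $\varphi(\xi_0)\le1/2$, and $\eta\in(0,1)$. There is a nonempty sequence of at most $C(\Lambda+\log(1/\eta))$ slides from $\xi_0$ whose last two points lie in $[-\eta,\eta]$ and whose last point has a prescribed sign. If $q<0$, then $C\Lambda$ slides suffice.*

*Proof.* Let $P(\xi)=\xi\varphi'(\xi)/\varphi(\xi)$, so that $1\le P\le2\kappa$. Put $\tau_0=\log(1/\rho)$, and fix $\omega\in(0,1/2]$ with $(1-\sigma)\tau_0^{-\omega}\le1-\sigma/2$. We show that a suitable slide reduces

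$$\Phi=\varphi P^\omega=\varphi^{1-\omega}(\xi\varphi')^\omega$$

by a fixed factor. By symmetry, assume $\xi>0$, and write $A=A(\xi)$.

*Case 1: $A\le\xi$.* Choose $\max\{\rho,\sqrt\sigma\}A<a<A$, and put $\xi'=\xi-a\in(0,\xi)$. Convexity and (10) give

$$a\varphi'(\xi')\le\varphi(\xi)-\varphi(\xi')\le\varphi(\xi)-\varphi(\xi-A)=\sigma A\varphi'(\xi).$$

Thus $\varphi'(\xi')\le\sqrt\sigma\,\varphi'(\xi)$ and $\Phi(\xi')\le\sigma^{\omega/2}\Phi(\xi)$.

*Case 2: $A>\xi$.* Put $\zeta=A-\xi$. Since $\xi+\rho\zeta>\rho A$, every point $-\zeta e^{-\tau}$ with $0<\tau<\tau_0$ is reachable by a slide. Define

$$D(\tau)=\log\varphi(-\zeta)-\log\varphi(-\zeta e^{-\tau})\ge0.$$

Then $D'(\tau)=P(-\zeta e^{-\tau})$ and $\int_0^{\tau_0}D'(1+D)^{-2}\,d\tau<1$. Hence some reachable point $\xi'=-\zeta e^{-\tau}$ satisfies $P(\xi')\le(1+D(\tau))^2/\tau_0$. Also,

$$\varphi(-\zeta)=\varphi(\xi)-\sigma A\varphi'(\xi)\le(1-\sigma)\varphi(\xi).$$

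Consequently,

$$\Phi(\xi')\le(1-\sigma)\varphi(\xi)\,e^{-D}(1+D)^{2\omega}\tau_0^{-\omega}\le(1-\sigma/2)\Phi(\xi).$$

We have $\xi^2/2\le\Phi(\xi)$ and $\Phi(\xi_0)\le\kappa$. So, for any $r\in(0,1)$, all points after the first $C\log(2\kappa/r)$ slides lie in $[-r,r]$.

Now let $|\xi|\le r_0=c_1/(1+\hat M)$, with $c_1$ small. Since $\varphi''(0)\ge1$ and $\varphi''$ is $\hat M$-Lipschitz, uniformly for $0\le\lambda\le3$,

$$\frac{\varphi(\xi-\lambda\xi)-\varphi(\xi)+\sigma\lambda\xi\varphi'(\xi)}{\varphi''(0)\xi^2}=\lambda\Big(\frac\lambda2-(1-\sigma)\Big)+O(c_1).$$

Thus $A(\xi)/|\xi|$ is as close to $2(1-\sigma)>1$ as we wish, once $c_1=c_1(\sigma,\rho)$ is small enough. Case 2 then always applies, and the signs alternate. Taking $r=\min\{\eta,r_0\}$ and making one or two more slides proves the first claim.

If $q<0$, a small $c_1$ also gives $\rho A(\xi)<|\xi|<A(\xi)$ for $0<|\xi|\le r_0$. From such a point, one slide reaches any sufficiently small nonzero point. We take $r=r_0$ and finish with two slides of this kind. $\square$

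**Lemma 3.** *Suppose that an admissible run has reached $x_k\ne x^*$, with $k\ge1$. Let $z_0=x_k,z_1,\dots,z_J$ be obtained by slides on the line of its last step. Then the run has admissible continuations in which $x_{k+1},\dots,x_{k+J}$ are arbitrarily close to $z_1,\dots,z_J$.*

*Proof.* Put $z_{-1}=x_{k-1}$. Assume inductively that the iterates can be made arbitrarily close to $z_{-1},\dots,z_j$. Write $g,s,y$ for the current gradient, step and gradient difference.

We have $z_{j-1}\ne z_j$, and the slope along the line at $z_j$ is nonzero. Hence $g^Ts\ne0$ for close approximations, and $e=-\operatorname{sgn}(g^Ts)\,s/\|s\|$ is arbitrarily close to the unit direction of $z_{j+1}-z_j$. The next DL direction is

$$d(t)=d(0)-t\,\frac{g^Ts}{s^Ty}\,s.$$

So $\|d(t)\|\to\infty$ and $d(t)/\|d(t)\|\to e$ as $t\to\infty$.

Put $a=\|z_{j+1}-z_j\|$. By continuity, there are arbitrarily large $t$ with $\bar\alpha\rho^i\|d(t)\|=a$ for some integer $i\ge1$. Large values of $t$ satisfy (4).

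For the slide, the Armijo inequality holds strictly at length $a$ and fails at length $a/\rho$. Both facts persist for nearby points and directions. By convexity, the inequality also fails at all greater lengths. Backtracking therefore returns length $a$. Step 3 of Algorithm 1 does not act, since the slope at $z_{j+1}$ is nonzero. This completes the induction. $\square$

**Lemma 4.** *Let Assumption 2 hold and $\varepsilon\in(0,1)$. Suppose that an admissible run has made at least one step, and that an exact run from the line of its last step has $m_K=x^*$. Then the run can be continued to a point with $\Delta\le\varepsilon\Delta(x_0)$ in at most*

$$CK\big(K\log(2\kappa)+\Lambda+\log(1/\varepsilon)\big)$$

*further iterations. If $q<0$, then $CK\Lambda$ further iterations suffice.*

*Proof.* Apply Algorithm 2, with $u_1=\tilde u_1$. Unless the current iterate is $x^*$, step 3 of Algorithm 1 ensures that it is not the line minimizer. Lemmas 2 and 3 therefore realize step 2 of Algorithm 2. Put

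$$r_j=\sqrt{2f(m_j)},\qquad W_j=\|\tilde m_j-m_j\|+r_j\|\tilde u_j-u_j\|.$$

Then $W_1=0$ and $1\ge r_1\ge r_2\ge\cdots$. Fix $j<K$, and let $z$ be the iterate reached in step 2.

*The coefficient.* In (7), $\bar y=\bar Hw$, where $\bar H$ is the mean Hessian along the last step. Hence $w^T\bar y\ge1$ and $t_{\min}\le\theta\kappa$. By (13) and $g(\tilde m_j)\perp\tilde u_j$,

$$\|\bar y-H_j\tilde u_j\|\le(2\hat M+\kappa)\eta,\qquad \|g(z)-g(\tilde m_j)\|\le2\kappa\eta,\qquad |g(z)^Tw|\le3\kappa\eta.$$

The denominators of $b(t_{\min})$ and $b_j^*$ are at least $1$. It follows that

$$|b(t_{\min})-b_j^*|\le B\eta,\qquad B=C\kappa^3(1+\hat M)\ge\kappa.$$

If $b_j\ge b_j^*$, the chosen sign makes $b(t)$ cover $[b(t_{\min}),\infty)$. Otherwise it covers $(-\infty,b(t_{\min})]$. In both cases step 3 achieves $|b(t)-b_j|\le B\eta$.

*The direction.* The resulting direction $d=-g(z)+b(t)w$ satisfies

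$$\|d-v_j\|\le\kappa(\|\tilde m_j-m_j\|+2\eta)+B\eta+|b_j|(\|\tilde u_j-u_j\|+\eta).$$

By (9) and (13), $\|v_j\|\ge\max\{r_j,|b_j|\}$. Since $\|\tilde u_{j+1}-u_{j+1}\|\le2\|d-v_j\|/\|v_j\|$, we get

$$V_j:=r_j\|\tilde u_{j+1}-u_{j+1}\|\le2\kappa W_j+8B\eta. \tag{14}$$

*The next line minimizer.* Write $m_{j+1}=m_j+au_{j+1}$. Uniform convexity gives $0<a\le r_j$. The point $z'=z+a\tilde u_{j+1}$ lies on the new line, and

$$\|z'-m_{j+1}\|\le W_j+2\eta+V_j.$$

Using uniform convexity, (13) and $g(m_{j+1})\perp u_{j+1}$, we obtain

$$\|\tilde m_{j+1}-z'\|\le|g(z')^T\tilde u_{j+1}|\le\kappa\|z'-m_{j+1}\|+\kappa V_j.$$

Together with (14), these bounds give

$$W_{j+1}\le C\kappa^2(W_j+B\eta).$$

Since $m_K=0$, the final iterate $x$ satisfies

$$\|x\|\le W_K+2\eta\le(C\kappa^2)^KB\eta,$$

with a larger $C$. Choose $\eta=(\varepsilon/\kappa)^{1/2}(C\kappa^2)^{-K}/B$. Then $f(x)\le\varepsilon/2=\varepsilon f(x_0)$, and

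$$\log(1/\eta)\le C\big(K\log(2\kappa)+\Lambda+\log(1/\varepsilon)\big).$$

There are $K-1$ turns and $K$ sequences of slides. Lemma 2 gives both iteration bounds. $\square$

**Theorem 2.** *Let Assumption 2 hold, and let $\kappa$ and $\Lambda$ be given by (12).*

*(i) There is an admissible run such that, for every $\varepsilon\in(0,1)$,*

$$\Delta(x_k)\le\varepsilon\Delta(x_0)\quad\text{whenever}\quad k\ge Cn\big(n\log(2\kappa)+\Lambda+\log(1/\varepsilon)\big).$$

*In particular, $\limsup_k\Delta(x_k)^{1/k}\le e^{-c/n}$, whatever the condition number.*

*(ii) Suppose that $2\rho(1-\sigma)<1$. There is an integer $N\le Cn\Lambda$ such that, for every sequence $\varepsilon_1,\varepsilon_2,\dots$ in $(0,1)$, some admissible run satisfies*

$$\Delta(x_{iN})\le\varepsilon_i\Delta(x_0),\qquad i=1,2,\dots.$$

*In particular, $\sup_\varepsilon N^*(\varepsilon)\le Cn\Lambda$.*

*Proof.* Make the first step along $-g_0$. By Theorem 1, Lemma 4 applies with $K\le n$ from any later state other than $x^*$. Function values never increase. For (ii), apply the lemma successively with $\varepsilon_1,\varepsilon_2,\dots$.

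For (i), put $T=n\log(2\kappa)+\Lambda$ and use the accuracies $\exp(-2^iT)$, $i\ge0$. The $i$th accuracy is reached within $Cn2^iT$ iterations in total. The first index with $\exp(-2^iT)\le\varepsilon$ satisfies $2^iT\le T+2\log(1/\varepsilon)$. $\square$

**Remark 1.** Part (ii) covers step halving, $\rho=1/2$, for every $\sigma$. The values $\sigma=10^{-4}$ and $\rho=0.8$ used in [1] give $q=0.59984$ and are covered by part (i).

## 4. Test Functions and Lower Bounds

The following examples constrain all admissible runs.

**Theorem 3.**

*(i) Let $f$ be a strictly convex quadratic with $n$ distinct eigenvalues, and let $x_0-x^*$ have a nonzero component along each eigenvector. Then $N^*(\varepsilon)\ge n$ for all small $\varepsilon$.*

*(ii) There are instances satisfying Assumption 2, with $n=1$ and arbitrarily large $\Lambda$, for which $N^*(\varepsilon)\ge c\Lambda$ for all small $\varepsilon$.*

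*(iii) If $q>0$, then on every quadratic with smallest eigenvalue $\mu\ge2/c_\theta$,*

$$N^*(\varepsilon)\ge\frac{\log(1/\varepsilon)}{2\log(1/q)}.$$

*Proof.* (i) Let $H$ be the Hessian. By (2), $x_k-x^*=\Pi(H)(x_0-x^*)$ for a polynomial $\Pi$ of degree at most $k$ with $\Pi(0)=1$. For $k\le n-1$, these vectors lie in a fixed affine subspace. It does not contain $0$, since $\Pi$ cannot have $n$ roots. Its distance from $0$ is therefore positive.

(ii) For $X\ge1$, let $f(0)=f'(0)=0$, $f''(x)=1+e^{\min\{x,X\}}$, and $x_0=X$. Then $X\le\Lambda\le CX$. On $(0,X]$,

$$f(x)=\tfrac12x^2+e^x-1-x\le2f'(x).$$

An Armijo step from such a point has length at most $f/(\sigma f')\le2/\sigma$. So at least $\sigma X/4$ steps are needed to reach a value at most $f(X/2)$.

(iii) By (5), $\|d_k\|\ge c_\theta\|g_k\|$. The exact step therefore satisfies

$$\alpha^*=\frac{-g_k^Td_k}{d_k^THd_k}\le\frac1{c_\theta\mu}\le\frac12.$$

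The Armijo condition reads $\alpha\le2(1-\sigma)\alpha^*$, so the unit step is rejected. The accepted step exceeds $(1+q)\alpha^*$, and the tie-breaking step does not act. If $m$ is the line minimizer, then

$$\Delta(x_{k+1})=\Delta(m)+\Big(\frac{\alpha_k}{\alpha^*}-1\Big)^2\big(\Delta(x_k)-\Delta(m)\big)\ge q^2\Delta(x_k).\qquad\square$$

## 5. Application to Formulas for the Dai–Liao Parameter

The parameters in Theorem 2 use global information about $f$. We now show that no inexpensive formula can always match the optimal ones.

A *parameter rule* is any deterministic or randomized procedure that selects the $t_k$ and accesses $f$ only through evaluations. One evaluation returns $f$, $g$ and $\nabla^2f$ at an arbitrary point. Evaluations made by the line search are counted. Every formula in Table 1 is of this kind.

**Theorem 4.** *There is $\varepsilon_0>0$ with the following property. Let $L\ge4$, $0<\varepsilon\le\min\{\varepsilon_0,L^{-24}\}$, and*

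$$N=\Big\lfloor\tfrac1{32}\sqrt L\,\log(1/\varepsilon)\Big\rfloor.$$

*There are $x_0\in\mathbb R^{N+3}$ and a finite family $\mathcal F$ of smooth functions, each with minimizer $0$, $\frac12I\preceq\nabla^2f\preceq(L+1)I$ and $\hat M\le C$, such that:*

*(i) Every $f\in\mathcal F$ has $N^*(\varepsilon)\le C\log(1/\varepsilon)$. If $q<0$, then $N^*(\varepsilon)\le C\log L$.*

*(ii) For every parameter rule there is $f\in\mathcal F$ on which, with probability at least $1/2$, the rule fails to reach $\Delta\le\varepsilon\Delta(x_0)$ within $N$ iterations and $c\,\varepsilon^{-1/16}$ evaluations.*

*Proof.* We start from a quadratic on which every run is slow and hide a shortcut in a small ball.

*The quadratic.* We use the classical Chebyshev example (compare [17]). Let $\lambda_0,\dots,\lambda_N$ be the extreme points of the Chebyshev polynomial $T_N$, transferred to $[1,L]$. Let $l_i$ be the values at $0$ of the Lagrange basis polynomials for these nodes. Their signs alternate, so

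$$S:=\sum_i|l_i|=T_N\Big(\frac{L+1}{L-1}\Big)\le\Big(\frac{\sqrt L+1}{\sqrt L-1}\Big)^N\le e^{4N/\sqrt L}\le\varepsilon^{-1/8}.$$

Write $x=(a_1,a_2,z_0,\dots,z_N)$, and put

$$f_0(x)=\tfrac12a_1^2+a_2^2+\tfrac12\sum_i\lambda_iz_i^2.$$

Set $\delta=\varepsilon^{1/4}$. Choose $x_0$ with $(a_1,a_2)=(2,1)$ and $\frac12\lambda_iz_i^2=\delta^2|l_i|/S$. Then $f_0(x_0)\le4$.

For $k\le N$, any iterate of (2) on $f_0$ equals $\Pi(\nabla^2f_0)x_0$, where $\deg\Pi\le N$ and $\sum_il_i\Pi(\lambda_i)=\Pi(0)=1$. By the Cauchy–Schwarz inequality, for small $\varepsilon_0$,

$$f_0(x_k)\ge\frac{\delta^2}S\sum_i|l_i|\Pi(\lambda_i)^2\ge\frac{\delta^2}{S^2}\ge\varepsilon^{3/4}>\varepsilon f_0(x_0). \tag{15}$$

*The shortcuts.* Make two steps of (2) on $f_0$ with exact line search and $\beta_1=\beta\in[1,2]$. Denote the points by $m_1$ and $m_2(\beta)$. Let $Q_\beta$ be the orthogonal projector onto the complement of the second direction.

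First replace $\delta$ by $0$. The run is then planar, $m_1=(2/3,-1/3)$, and only $\beta=1/9$ would give $m_2=0$. For $\beta\in[1,2]$, the points $m_2(\beta)$ stay away from $0$, $x_0$ and $m_1$. They lie on rays from $m_1$ whose angle has nonzero derivative in $\beta$. Hence

$$\|m_2(\beta)-m_2(\beta')\|\ge c|\beta-\beta'|.$$

In the plane, $\nabla f_0(m_2)$ and $Q_\beta m_2$ are orthogonal to the same direction, and their inner product is positive. Thus $\nabla f_0(m_2)=\lambda(\beta)Q_\beta m_2$ for a continuous positive function $\lambda$.

Now restore $\delta$ and put $r=\varepsilon^{1/16}$, so that $L^3\delta\le r^2$. The exact step lengths are at most $1$. The $z$-components of the points, directions and gradients in these two steps are therefore $O(L^3\delta)$. Their contributions to the numerators and denominators of the step lengths are $O(L^5\delta^2)$. Hence $m_1$, $m_2$, $\nabla f_0(m_2)$ and $Q_\beta$ differ from their planar values by $O(r^2)$. In particular,

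$$\nu_\beta:=\lambda(\beta)Q_\beta m_2(\beta)-\nabla f_0(m_2(\beta))=O(r^2).$$

For small $\varepsilon_0$, we can choose at least $c/r$ values of $\beta$ for which the closed balls of radius $r$ about $m_2(\beta)$ are disjoint and avoid $0$, $x_0$ and $m_1$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For these values of $\beta$, let $\mathcal F$ consist of

$$f_\beta(x)=f_0(x)+\chi\Big(\frac{\|x-m_2(\beta)\|^2}{r^2}\Big)\,\nu_\beta^T(x-m_2(\beta)).$$

The added term has second derivative $O(r)$ and third derivative $O(1)$ in operator norm, independently of the dimension. This gives the stated Hessian bounds and $\hat M\le C$. The minimizer is still $0$.

The point $m_1$ and its gradient are unchanged. Moreover, $\nabla f_\beta(m_2)=\lambda(\beta)Q_\beta m_2$ is orthogonal to the second direction, so $m_2$ is still the line minimizer. A suitable $b_2$ in (8) gives $v_2=-\lambda(\beta)m_2$, and then $m_3=0$. Lemma 4 with $K=3$ proves (i).

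*The lower bound.* Run the rule on $f_0$ for at most $|\mathcal F|/2$ evaluations. Each evaluation meets at most one ball. For a uniformly random $f_\beta\in\mathcal F$, its ball is missed with probability at least $1/2$. By averaging, the same holds for some fixed $f_\beta$.

On this event, the executions on $f_0$ and $f_\beta$ coincide through these evaluations. The iterates are among the evaluated points, so the two functions have the same values there. Inequality (15) proves (ii). $\square$

## 6. Conclusion

Several consecutive CG parameters can achieve exactly the unification of directions that [1] imposes in one component. With exact line search, this gives $n$-step termination for all $C^1$ strictly convex coercive functions.

Under Assumption 2, the DL method can follow such a run while keeping the descent safeguard and the line search of Algorithm 1. Its optimal iteration count then depends only logarithmically on the condition number. The count is bounded independently of the accuracy when $2\rho(1-\sigma)<1$, and it can be unbounded when $2\rho(1-\sigma)>1$.

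These bounds count iterations and do not provide a practical formula for $t_k$. Theorem 4 shows that, in unrestricted dimension, no rule with polylogarithmically many evaluations is nearly optimal on all instances.

Three questions remain open: whether the factor $n^2$ in Theorem 2(i) is needed, whether the product $n\Lambda$ in Theorem 2(ii) can be replaced by a sum, and how $N^*(\varepsilon)$ grows at the threshold $q=0$.
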